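\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Aiming past the spurious minima: global convergence of SGD\\ for ReLU networks of minimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a sum of ReLU neurons to Gaussian data labeled by another such sum is a standard model of nonconvex training. The loss can have spurious local minima, which trap gradient descent. We prove that they do not trap the stochastic gradient method. In dimension at least five, for almost every teacher network, every student network that is at least as wide, almost every initialization, and every sufficiently small constant stepsize, online SGD converges with probability one to a network with zero loss. Neither added noise nor overparametrization is needed. The guarantee is asymptotic: we do not bound the time spent near spurious minima. The proof combines an aiming condition, which holds at every global minimizer even when the Polyak-{\L}ojasiewicz inequality fails, with an argument showing that the kink of the ReLU keeps neurons from merging.
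\end{abstract}

\section{Introduction}
Most global convergence guarantees for neural networks rely on large width, which makes the model nearly linear \cite{aiming} or brings it close to a mean-field limit \cite{chizat}. Far less is known about networks that are only just large enough to fit the data. The usual test case is the teacher-student problem \cite{saad,tian}. A student with $m$ ReLU neurons and unit output weights is trained on Gaussian inputs, labeled by a teacher of the same form with $k\le m$ neurons.

Safran and Shamir \cite{ss} proved that this loss has spurious local minima for orthonormal teachers with $6\le k=m\le 20$. In their experiments, randomly initialized gradient descent ends at such a point more and more often as $k$ grows. Adding neurons helps in practice, but then local convexity, one-point strong convexity, and the Polyak-{\L}ojasiewicz (P{\L}) inequality all fail near the solutions \cite{sys}. Safran, Yehudai, and Shamir \cite[Section 1.1]{sys} describe optimization guarantees for general $m$ and $k$ as a largely open question. Stochastic gradients do not appear to help, since the spurious minima are also attracting in the high-dimensional limit of one-pass SGD \cite{huang}. That limit, however, hides what happens over long times.

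\begin{quote}
We show that unmodified SGD with a small constant stepsize converges almost surely to a global minimizer of the teacher-student loss, at every width $m\ge k$. In dimension $d\ge5$, this holds for every linearly independent teacher with at least two neurons, including those for which spurious minima are known to exist.
\end{quote}

\subsection{Outline of main results.}
Let $\sigma(t)=\max\{t,0\}$. For a student $w=(w_1,\dots,w_m)\in(\R^d)^m$ and a teacher $v_1,\dots,v_k\in\R^d$, set
\[
f_w(x)=\sum_{i=1}^m\sigma(\ip{w_i}{x}),\qquad f_\star(x)=\sum_{j=1}^k\sigma(\ip{v_j}{x}),\qquad
\cL(w)=\tfrac12\mathop{\EE}_{x\sim N(0,I)}\big(f_w(x)-f_\star(x)\big)^2,
\]
and let $S=\{\cL=0\}$. Our starting point is an idea of Liu, Drusvyatskiy, Belkin, Davis, and Ma \cite{aiming}. In an interpolation problem, the second moment of the stochastic gradient is bounded by a multiple of the loss. The squared distance to a minimizer $\bar w$ therefore decreases in expectation, at a constant stepsize, wherever
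\begin{equation}\label{eq:aim0}
\ip{\nabla\cL(w)}{w-\bar w}\ge\theta\cdot\cL(w).\tag{Aiming}
\end{equation}
They pair this condition with quadratic growth and a stopping time to obtain fast rates for very wide networks. We use it to show that each solution of a narrow network is a trap for SGD, which requires no growth condition.

\begin{theorem}[Informal]
Near every $\bar w\in S$, condition \eqref{eq:aim0} holds with $\theta$ arbitrarily close to $2$. Consequently, there is $\eps_0>0$ such that for every stepsize $\eta\le 1/(m(d+2))$, almost every SGD trajectory that visits $\{\cL<\eps_0\}$ infinitely often converges to a point of $S$.
\end{theorem}

The harder task is to show that there are no other traps. At a spurious minimum the noise does not vanish, but it is very degenerate: all active neurons move by the same vector. In particular, two equal neurons stay equal forever, and two neurons at distance $\delta$ are separated by a fraction of the samples that is only of order $\delta$. A student with $m=k$ could thus fail by letting two of its neurons merge. We show that the noise can produce every configuration not forbidden by this symmetry, and that near-collisions occupy a vanishing fraction of time.

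\begin{theorem}[Informal]
Let $d\ge5$ and $m\ge k\ge2$. For almost every teacher, almost every initialization, and every sufficiently small constant stepsize, SGD converges to a point of $S$ with probability one. If $m=k$, the convergence is eventually linear.
\end{theorem}

We give no bound on the time at which the loss first becomes small. The escape routes in our proof use rare samples, with squared norm of order $1/\eta$. The theorem thus identifies the limit of SGD, and does not claim that the limit is approached on a practical time scale.

\subsection{Comparison to existing work.}
Table~\ref{tab} lists the closest guarantees for this model. For $m=k$, gradient descent converges linearly from a tensor initialization \cite{zhong}. Xu and Du \cite{xudu} prove global convergence at the rate $t^{-3}$ for a single teacher neuron. Zhu, Liu, and Cevher \cite{zhu} treat a bounded number of orthogonal teacher neurons, from an initialization that is already correlated with them. These results are quantitative, but each restricts the teacher or the starting point so that spurious minima are avoided. Such minima are also absent for two orthogonal neurons \cite{wu}, and can be removed for teachers of rank two by changing the architecture \cite{skip}. For ReLU networks on bounded domains, Jentzen and Riekert prove that SGD converges for constant targets \cite{jr1} and that inactive neurons can prevent convergence in general \cite{jr2}.

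\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Teacher & Width & Method and initialization & Time bound?\\\hline
\cite{zhong} & linearly independent & $m=k$ & GD, tensor initialization & Yes\\\hline
\cite{zgj} & separated, $\sigma=|\cdot|$ & $m\ge k$ & reparametrized GD, small loss & Yes\\\hline
\cite{xudu} & $k=1$ & any & GD, small random & Yes\\\hline
\cite{zhu} & orthogonal & $m,k=O(1)$ & GD, small and correlated & Yes\\\hline
\textbf{This work} & Assumption~\ref{ass} & $m\ge k$ & SGD, almost any & No\\\hline
\end{tabular}
\caption{Convergence to zero loss in the Gaussian teacher-student problem.}\label{tab}
\end{table}

Inequalities of the form \eqref{eq:aim0} were proved by Zhou, Ge, and Jin \cite{zgj} for a reparametrized network with absolute value activation, and by Xu and Du \cite{xudu} for one teacher neuron. Both use them to bound the gradient from below. Our local analysis borrows their splitting of the inner product and the cubic bound on angles. It applies to any ReLU teacher and to all minimizers, including those where a neuron vanishes and the loss is nonsmooth.

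The plan of combining recurrence, rare jumps, and capture at zero loss is due to Wojtowytsch \cite{woj}. His almost sure convergence theorem assumes a P{\L} inequality near the minimizers, and noise that can carry the iterate into the region of small loss in one step. Neither assumption is available here. The first fails for $m>k$, and a step of SGD lies in a finite union of $d$-dimensional subspaces of $\R^{md}$. Large deviation estimates for SGD \cite{azizian} also require nondegenerate noise. Deducing reachability from a deterministic control system is classical \cite[Chapter 7]{meyn}. Finally, Chen, Kunin, Yamamura, and Ganguli \cite{collapse} show that gradient noise can attract the iterates to sets where neurons coincide or vanish. Ruling out such a collapse is the main new step in our argument.

\section{Main results}
We write $|\cdot|$ for the Euclidean norm and $B_\rho(w)$ for an open ball. The following assumption is in force throughout.

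\begin{assumption}[Running assumptions]\label{ass}
{\rm\leavevmode
\begin{enumerate}
\item {\bf (Inputs)} The samples are independent with law $N(0,I_d)$, and $d\ge5$.
\item {\bf (Interpolation)} The widths satisfy $m\ge k$.
\item {\bf (Teacher)} The vectors $v_j$ are nonzero, their span has dimension at least two, and $\sum_jv_j\ne0$.
\end{enumerate}}
\end{assumption}

For $k\ge2$, the last condition holds for every linearly independent teacher, and for almost every teacher even if $k>d$. Positive output weights of the teacher can be absorbed into the $v_j$.

Let $r_w=f_w-f_\star$ be the residual. We say that neuron $i$ is \emph{active} on $x$ if $\ip{w_i}{x}>0$. The stochastic gradient $g(w,x)$ has the blocks
\[
g_i(w,x)=r_w(x)\,1\{\ip{w_i}{x}>0\}\,x .
\]
Its mean $G(w)=\EE\,g(w,x)$ equals $\nabla\cL(w)$ when no neuron is zero.

\begin{center}
\fbox{\parbox{0.8\textwidth}{{\bf Algorithm 1:} $\mathtt{SGD}(w^0,\eta)$\\[2pt]
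{\bf For} $t=0,1,2,\dots$ {\bf do:} draw $x_t\sim N(0,I_d)$ and set $w^{t+1}=w^t-\eta\,g(w^t,x_t)$.}}
\end{center}

By homogeneity, one step from $w$ takes the form
\begin{equation}\label{eq:polar}
w_i^+=w_i-s\,r_w(u)\,1\{\ip{w_i}{u}>0\}\,u,\qquad u=\frac{x}{|x|},\quad s=\eta|x|^2 .
\end{equation}
Here $u$ is uniform on the sphere, and $s$ is independent of $u$ with a positive density on $(0,\infty)$. We will often use that the odd part of the residual is linear:
\begin{equation}\label{eq:odd}
r_w(x)-r_w(-x)=\ip{b(w)}{x},\qquad b(w)\triangleq\sum_iw_i-\sum_jv_j .
\end{equation}
Call $w$ \emph{nondegenerate} if its neurons are nonzero and pairwise distinct and $b(w)\neq0$. Almost every $w$ is nondegenerate, and SGD preserves this property almost surely (Lemma~\ref{lem:radial}).

\subsection{SGD near the solution set}
We begin by verifying the aiming condition. The second assertion below is a version of the uniform aiming condition of \cite{aiming}.

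\begin{theorem}[Aiming at every minimizer]\label{thm:aim}
For each $w^\circ\in S$ there are $\rho,C>0$ such that
\begin{equation}\label{eq:aim}
\ip{G(w)}{w-\bar w}\ge2\cL(w)-C\cL(w)^{7/6}\qquad\forall w\in B_\rho(w^\circ)
\end{equation}
holds with $\bar w=w^\circ$. If no neuron of $w^\circ$ is zero, it holds for all $\bar w\in S\cap B_{2\rho}(w^\circ)$.
\end{theorem}

A stopping time argument turns this estimate into a capture statement.

\begin{theorem}[Capture]\label{thm:capture}
There is $\eps_0>0$, depending only on the teacher, $m$, and $d$, with the following property. Fix any $w^0$ and any stepsize $0<\eta\le1/(m(d+2))$. Almost surely on the event that $\cL(w^t)<\eps_0$ for infinitely many $t$, the iterates converge to a point of $S$ and $\sum_t\cL(w^t)<\infty$.
\end{theorem}

It will matter that $\eps_0$ does not depend on $\eta$. We fix this constant and define
\[
\tau\triangleq\inf\{t\ge0:\cL(w^t)<\eps_0\}.
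\]

\subsection{SGD away from the solution set}
Our goal is now to show that $\tau$ is finite. Say that $w'$ is \emph{compatible} with $w$ if $w_i=w_j$ implies $w_i'=w_j'$. Only compatible points can be reached from $w$. Outside of $S$, this is the only restriction.

\begin{theorem}[Steering]\label{thm:steer}
Let $K$ be a compact set disjoint from $S$. Let $U$ be an open set that contains, for each $w\in K$, a point compatible with $w$. For every $\eta>0$ there are $n\in\mathbb N$ and $c>0$ such that SGD, started at any point of $K$ with nonzero neurons, visits $U$ within $n$ steps with probability at least $c$.
\end{theorem}

To steer towards $S$, we apply this theorem to a set $K$ on which the neurons are uniformly separated. The next result ensures that the iterates keep returning to such a set.

\begin{theorem}[No collapse]\label{thm:nocollapse}
There is $\eta_0\in(0,\frac1{m(d+2)}]$, depending only on the teacher, $m$, and $d$, such that for every $\eta\in(0,\eta_0]$ and every nondegenerate $w^0$,
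\[
\lim_{\eps\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\PP\Big(\min_{i\ne j}|w_i^t-w_j^t|\le\eps,\ t<\tau\Big)=0 .
\]
\end{theorem}

The reason is the discontinuity of $\sigma'$. A sample that separates two nearby neurons moves just one of them, by an amount that need not be small with their distance. If $x$ separates them then so does $-x$, and by \eqref{eq:odd} one of these two samples has residual at least $\frac12|\ip bx|$ in absolute value. Hence about half of all separations push the neurons far apart, provided that $b$ is neither small nor aligned with them. Much of the proof is spent on controlling $b$.

Together, the preceding theorems give our main result.

\begin{theorem}[Global convergence]\label{thm:main}
Fix a stepsize $\eta\in(0,\eta_0]$ and a nondegenerate point $w^0$. With probability one, the SGD iterates converge to a point $w^\infty\in S$, and $\sum_t\cL(w^t)<\infty$.
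\end{theorem}

Appendix~\ref{sec:bad} shows that the conclusion can fail if the teacher spans a line or if initial neurons coincide.

\section{Consequences for recovery and asymptotic rates}
Aiming at the nearest minimizer, as in \cite{aiming}, converts growth of the loss into a rate. The order of growth depends on whether neurons share a direction.

\begin{lemma}[Growth]\label{lem:growth}
If $w^\circ\in S$ has no zero neuron, then there is $c>0$ such that $\cL(w)\ge c\,\dist^3(w,S)$ near $w^\circ$. If, in addition, no two neurons of $w^\circ$ are collinear, then there is $c>0$ such that $\cL(w)\ge c\,|w-w^\circ|^2$ near $w^\circ$.
\end{lemma}

\begin{corollary}[Rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, the following hold almost surely, with random constants in $O(\cdot)$.
\begin{enumerate}
\item Suppose that $m=k$ and no two teacher neurons are collinear. Then $\cL(w^t)=O(e^{-c\eta t})$, where $c>0$ depends only on the teacher. If the teacher is linearly independent, $w^\infty$ is a permutation of $(v_1,\dots,v_k)$.
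\item For any $m\ge k$, on the event that $w^\infty$ has no zero neuron,
\[
\sum_{l\ge t}\cL(w^l)=O(t^{-2}\log^2t)\qquad\text{and hence}\qquad\min_{l\le t}\cL(w^l)=O(t^{-3}\log^2t).
\]
\end{enumerate}
\end{corollary}

Thus, in the examples of \cite{ss} with $6\le k=m\le20$, SGD recovers the teacher exactly, even when started arbitrarily close to a spurious minimum. The exponent $3$ in the second part is the one that \cite{xudu} shows to be sharp for gradient flow when $k=1<m$.

\section{Conclusion}
In the Gaussian teacher-student problem, spurious minima can stop gradient descent, but they only delay SGD with a constant stepsize. The aiming condition holds the iterates near a global minimizer, and sampling noise eventually carries them there. Our argument leaves open the dependence of $\tau$ on $\eta$, and whether the conditions $d\ge5$ and $\sum_jv_j\ne0$ are needed. Bounded inputs would require a different steering argument. Output weights of both signs would require a new bound on the size of the iterates.

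\newpage
\appendix
\section{Missing proofs}
The positive constants $c,C$ may change from line to line. They may always depend on the teacher, $m$, and $d$, and in local statements also on $w^\circ$. Three auxiliary lemmas are collected in Appendix~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:aim}}
We need two consequences of the convexity of $x\mapsto f_w(x)$.

\begin{lemma}[One-sided bound]\label{lem:lower}
For all $w$ and $x$, we have $r_w(x)\ge-C\sqrt{\cL(w)}\,|x|$.
\end{lemma}
\begin{proof}
The hyperplanes $v_j^\perp$ divide $\R^d$ into finitely many closed convex cones with nonempty interior. Fix one of them and a ball $B$ inside it. On this cone $f_\star$ is linear, so $r_w$ is subadditive. For a unit vector $u$ in the cone and $z\in B$, we get $r_w(u)\ge r_w(u+z)-r_w(z)$. Average over $z\in B$. The Gaussian density is bounded below on bounded sets, so the average is at least $-C\,\EE|r_w(x)|\ge-C\sqrt{2\cL(w)}$.
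\end{proof}

\begin{lemma}[Angles]\label{lem:angle}
Let $w^\circ\in S$ and $w_i^\circ\ne0$. For all $w$ near $w^\circ$, the angle $\phi_i$ between $w_i$ and $w_i^\circ$ satisfies $\phi_i^3\le C\cL(w)$.
\end{lemma}
\begin{proof}
Put $\phi=\phi_i$ and $\nu=w_i^\circ/|w_i^\circ|$, and write $w_i=|w_i|(\nu\cos\phi+\zeta\sin\phi)$ with a unit vector $\zeta\perp\nu$. Let $Y$ consist of the points $y$ in the unit ball of $\nu^\perp$ such that $|\ip\zeta y|\ge a$, and $|\ip{w_l^\circ}{y}|\ge a$ for every $w_l^\circ\notin\R\nu$. For a small $a\in(0,1)$, depending only on $w^\circ$, the set $Y$ fills at least half of that ball.

Fix $y\in Y$. On the line $h\mapsto y+h\nu$, neuron $w_i$ has its kink at $h_0=-\ip\zeta y\tan\phi$, and $a\phi\le|h_0|\le\tan\phi$. So for small $\phi$, no $\ip{w_l^\circ}{y+h\nu}$ changes sign on the interval $|h-h_0|\le a\phi$, and $f_\star=f_{w^\circ}$ is affine there. It follows that for $|z|\le a\phi$, the function $q(z)=r_w(y+(h_0+z)\nu)$ is the sum of $\frac\lambda2|z|$ and a convex function, where $\lambda=|w_i|\cos\phi\ge|w_i^\circ|/2$.

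Thus $q(z)+q(-z)-\lambda|z|$ is even and convex, hence nondecreasing on $[0,a\phi]$. With $\ell=a\phi/2$, this gives
\[
q(z+\ell)+q(-z-\ell)-q(z)-q(-z)\ge\lambda\ell\qquad\forall z\in[0,\ell].
\]
Squaring and integrating yields $4\int_{-2\ell}^{2\ell}q^2\ge\lambda^2\ell^3$. Integrating over $y\in Y$, and again bounding the Gaussian density from below, we obtain $\cL(w)\ge c\phi^3$.
\end{proof}

We now prove the theorem. For any $\bar w\in S$, the identity $f_{\bar w}=f_\star$ gives
\[
\ip{g(w,x)}{w-\bar w}=r_w(x)\big(r_w(x)+\Delta(x)\big),\qquad
\Delta(x)=\sum_i\Big(\sigma(\ip{\bar w_i}{x})-1\{\ip{w_i}{x}>0\}\ip{\bar w_i}{x}\Big).
\]
Take $\bar w=w^\circ$. Each term of $\Delta$ is nonnegative, and it is zero if $\bar w_i=0$. Otherwise it vanishes unless exactly one of $w_i,\bar w_i$ is active on $x$. That event is independent of $|x|$ and has probability $\phi_i/\pi$, and on it the term is at most $|\bar w_i||x|\phi_i$. By Lemma~\ref{lem:angle},
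\[
\EE\big[|x|\Delta(x)\big]\le C\sum_{i:\,\bar w_i\ne0}\phi_i^2\le C\cL(w)^{2/3}.
\]
Since $\Delta\ge0$, Lemma~\ref{lem:lower} yields $\EE[r_w\Delta]\ge-C\cL(w)^{7/6}$. This proves \eqref{eq:aim}.

Finally, let $w^\circ$ have no zero neuron and let $\bar w\in S$ be close to $w^\circ$. Lemma~\ref{lem:angle}, applied to $\bar w$, shows that each $\bar w_i$ is a positive multiple of $w_i^\circ$. The angles $\phi_i$ are therefore unchanged, and the same estimate applies.

\subsection{Proof of Theorem~\ref{thm:capture}}
Call a ball $B_\rho(w^\circ)$ with $w^\circ\in S$ \emph{good} if $\ip{G(w)}{w-w^\circ}\ge\frac32\cL(w)$ on it. By Theorem~\ref{thm:aim}, all sufficiently small balls around any $w^\circ\in S$ are good. For $w$ in a good ball and $\bar w=w^\circ$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:onestep}
\EE|w^+-\bar w|^2\le|w-\bar w|^2-3\eta\cL(w)+2m(d+2)\eta^2\cL(w)\le|w-\bar w|^2-\eta\cL(w).
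\end{equation}
Start SGD in $B_{\rho/2}(w^\circ)$, and let $T$ be the exit time from $B_\rho(w^\circ)$. By \eqref{eq:onestep},
\[
|w^{\min(t,T)}-w^\circ|^2+\eta\sum_{l<\min(t,T)}\cL(w^l)
\]
is a nonnegative supermartingale. Hence $\PP(T<\infty)\le1/4$, and $\sum_{l<T}\cL(w^l)<\infty$ almost surely. The strong Markov property now implies:
\begin{quote}
$(*)$ Almost every trajectory that visits $B_{\rho/2}(w^\circ)$ infinitely often eventually stays in $B_\rho(w^\circ)$ and has summable losses.
\end{quote}
The set $S$ is compact, so it is covered by finitely many balls $B_{\rho/2}(w^\circ)$ with $B_\rho(w^\circ)$ good. Since $\cL$ is continuous and coercive, their union contains $\{\cL<\eps_0\}$ for some $\eps_0>0$. This choice does not involve $\eta$.

On the event in the theorem, $(*)$ gives $\sum_t\cL(w^t)<\infty$, and so $\dist(w^t,S)\to0$. For each $n$, apply $(*)$ again to a finite cover with radii $\rho\le1/n$. Almost surely, the iterates eventually stay in a single ball of radius at most $1/n$. They therefore converge.

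\subsection{Proof of Theorem~\ref{thm:steer}}
The update is discontinuous where a neuron vanishes, so we keep track of directions. A \emph{marked state} is a point $w$ together with unit vectors $e_i$ such that $w_i=|w_i|e_i$. A \emph{move} is a pair $(u,s)$, with $|u|=1$, $s>0$, and $\ip{e_i}{u}\ne0$ for all $i$. It subtracts $s\,r_w(u)u$ from each neuron with $\ip{e_i}{u}>0$. We require these neurons to be nonzero afterwards, which determines their new marks. The other neurons keep their marks. When all neurons are nonzero, a move is the SGD step \eqref{eq:polar}.

The outcome of a finite sequence of moves is defined and continuous in a neighborhood of the given marked state and moves. Moreover, the law of $(u,s)$ has full support, and the marked states over $K$ form a compact set. A small translation of a compatible point of $U$ makes its neurons nonzero. It therefore suffices to prove the following claim:
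\begin{quote}
From any marked state with $w\notin S$, every compatible $w'$ with nonzero neurons is reachable by finitely many moves.
\end{quote}
For $z\in\R^d$ and $A\subset[m]$, let $z^A$ be the configuration with $z$ in the slots of $A$ and zero elsewhere. We abbreviate $y+z^{[m]}$ to $y+z$. Call $u$ \emph{generic} if it is neither orthogonal to nor collinear with any initial mark $e_i$.

\medskip\noindent{\bf Step 1: some neuron can move.}
We show that some generic $u$ has $r_w(u)\ne0$ and $\ip{e_i}{u}>0$ for some $i$. If not, $r_w$ vanishes on every half-space $\{\ip{e_i}{x}\ge0\}$. By \eqref{eq:odd}, $r_w(x)=\ip bx$ on $\{\ip{e_1}{x}\le0\}$, and $b\ne0$ because $w\notin S$. So $r_w$ is nonzero almost everywhere on this half-space, which forces $e_i=e_1$ for all $i$. Then $f_\star=f_w-r_w$ is linear on each side of $e_1^\perp$. Kinks of convex summands cannot cancel, so every $v_j$ lies in $\R e_1$. This contradicts Assumption~\ref{ass}.

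\medskip\noindent{\bf Step 2: all neurons can be sent far away.}
Consider triples $(y,e,A)$, with $e$ a generic unit vector and $A\neq\emptyset$, such that:
\begin{enumerate}
\item[(a)] $y+\lambda e^A$ is reachable for all large $\lambda$, without moving the neurons outside $A$;
\item[(b)] if $i,j\in A$ and $y_i=y_j$, then $w_i=w_j$.
\end{enumerate}
Step 1 provides such a triple, with $y=w$ and $e=-\operatorname{sign}(r_w(u))u$. Suppose $l\notin A$, and choose a generic $u'$ with $\ip e{u'}>0$ and $\ip{e_l}{u'}>0$. Fix $\lambda$ so large that, at $y'=y+\lambda e^A$, the neurons in $A$ are active on $u'$ and differ from those outside $A$, and $r_{y'}(u')>0$. The moves $(u',s)$ displace a set $A'\supset A\cup\{l\}$, and $(y',-u',A')$ satisfies (a) and (b). By induction we reach a triple with $A=[m]$. By (b), the target $w'$ is compatible with its configuration $y$.

\medskip\noindent{\bf Step 3: translations.}
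Call $y$ \emph{free} if every translate $y+z$ with nonzero neurons is reachable. If $y+\lambda e$ is reachable for some unit vector $e$ and all large $\lambda$, then $y$ is free. Indeed, take $u=(\lambda e-z)/|\lambda e-z|$. For large $\lambda$, all neurons of $y+\lambda e$ are active on $u$ and the residual is positive, so a suitable $s$ leads to $y+z$. In particular, the configuration from Step 2 is free.

\medskip\noindent{\bf Step 4: changes of shape.}
Let $y$ be free, let $u$ be a unit vector, and let $h$ differ from all $\ip{y_i}{u}$. Put
\[
A=\{i:\ip{y_i}{u}>h\},\qquad\kappa=\sum_{i\in A}\big(\ip{y_i}{u}-h\big)-f_\star(u).
\]
Take a unit vector $e\perp u$. For large $\lambda$, the move $(u,s)$ sends $y-hu+\lambda e$ to $y-s\kappa u^A-hu+\lambda e$. By Step 3,
\begin{equation}\label{eq:free}
y-s\kappa u^A\ \text{ is free for every }s>0 .
\end{equation}
Now suppose $f_\star(u)>0$, and let $A$ be the set of indices that maximize $\ip{y_i}{u}$. For $h$ just below the maximum we have $\kappa<0$, so $y+\lambda u^A$ is free for all $\lambda>0$. Given $z\in\R^d$, apply \eqref{eq:free} to this configuration, with direction $(\lambda u-z)/|\lambda u-z|$ and $h=\lambda/2$. For large $\lambda$, the selected set is again $A$, and $\kappa>0$. Hence $y+z^A$ is free. In words, the neurons that are highest in direction $u$ can be translated anywhere.

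To finish, take the configuration $y$ from Step 2. Choose $u$ with $f_\star(u)>0$ so that unequal neurons of $y$ have unequal heights $\ip{y_i}{u}$. Choose $\Lambda$ so that all points $w_i'-\Lambda u$ are lower than all neurons of $y$. Treat the groups of equal neurons from highest to lowest, and send each group to the position $w_i'-\Lambda u$, which its members share by compatibility. Each group is the highest when its turn comes. Thus $w'-\Lambda u$ is free, and $w'$ is reachable.

\subsection{Proof of Theorem~\ref{thm:nocollapse}}
All states in this subsection are nondegenerate, and $\eta\le1/(m(d+2))$. For a function $X$ of the state, we write
\[
\EE_t[X]=\EE\big[X(w^t)1\{t<\tau\}\big],\qquad\overline\EE[X]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE_t[X],
\]
and we define $\PP_t$ and $\overline\PP$ in the same way. Our first lemma keeps $b$ away from zero. It is the only place where a smaller stepsize is needed.

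\begin{lemma}\label{lem:b}
There is $\eta_0>0$, independent of $w^0$, such that $\sup_t\EE_t\big[|b|^{-2}\big]<\infty$ whenever $\eta\le\eta_0$.
\end{lemma}
\begin{proof}
Fix $w$ with $\cL(w)\ge\eps_0$. We start with a small ball estimate. Lemma~\ref{lem:moments} gives $\max_{|u|=1}|r_w(u)|\le C\sqrt{\cL(w)}$, while $\EE\,r_w(u)^2=2\cL(w)/d$. By the Paley-Zygmund inequality, $\PP(|r_w(u)|\ge2c_0)\ge2p$ for constants $c_0,p>0$ independent of $w$ and $\eta$. If $|b|\le c_0$, then \eqref{eq:odd} gives $|r_w|\ge c_0$ on the union of this event and its reflection. Neuron $w_1$ is active on half of that union, so
\begin{equation}\label{eq:smallball}
|b|\le c_0\quad\Longrightarrow\quad\PP\big(|r_w(u)|\ge c_0\text{ and some neuron is active}\big)\ge p .
\end{equation}

For each of the $N=2^{m+k}$ pairs $a=(A,B)$ with $A\subset[m]$ and $B\subset[k]$, define
\[
z_a=\sum_{i\in A}w_i-\sum_{j\in B}v_j,\qquad Z_a=(z_a,b)\in\R^{2d},\qquad Q_a=\frac{|Z_a|^2}{|Z_a^+|^2}.
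\]
Then $r_w(u)=\ip{z_{a(u)}}{u}$, where $a(u)$ records the active student and teacher neurons. If no student neuron is active, then $Z_a^+=Z_a$. Otherwise
\begin{equation}\label{eq:jump}
s|r_w(u)|\le|Z_a^+-Z_a|\le2ms|r_w(u)| .
\end{equation}
Both components of $Z_a$ move along $u$. Hence $Q_a\le2/\sin^2\psi$, where $\psi$ is the angle between $u$ and the longer component. The density of $\psi$ is proportional to $\sin^{d-2}\psi$, so $\EE\sin^{-3}\psi<\infty$. H\"older's inequality gives a constant $C_0\ge1$, depending only on $d$, with
\begin{equation}\label{eq:ui}
\EE[Q_a1_E]\le C_0\,\PP(E)^{1/3}\qquad\text{for every event }E.
\end{equation}
Let $E$ be the event that $s\notin[M^{-1/3},\sqrt\eta]$, or that $|\ip{z_{a'}}{u}|<M^{-1/3}|z_{a'}|$ for some $a'$. Markov's inequality gives $\PP(s>\sqrt\eta)\le d\sqrt\eta$. We may therefore choose $M>1/c_0$, depending on $\eta$ but not on $w$, so that $\PP(E)\le2d\sqrt\eta$ and $(M-1)M^{-2/3}\ge3$.

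Call $a$ \emph{isolated} if $|Z_a|\le1/M$ and no $a'$ satisfies $|Z_a|<|Z_{a'}|\le M|Z_a|$. Let $a$ be isolated and suppose that $E$ does not occur. There are two cases.
\begin{itemize}
\item If $|z_{a(u)}|\le|Z_a|$, then \eqref{eq:jump} gives $Q_a\le(1-2m\sqrt\eta)^{-2}$, provided $2m\sqrt\eta<1$.
\item If $|z_{a(u)}|>|Z_a|$, then $|Z_{a(u)}|>M|Z_a|$. Since $|b|\le|Z_a|$, we get $|z_{a(u)}|\ge(M-1)|Z_a|$ and so $s|r_w(u)|\ge3|Z_a|$. Thus $Q_a\le1/4$ if some neuron is active, and $Q_a=1$ otherwise.
\end{itemize}
Because $|b|\le|Z_a|<c_0$, the estimate \eqref{eq:smallball} applies, and its event falls under the second case. Consequently
\[
\EE\,Q_a\le(1-2m\sqrt\eta)^{-2}-\tfrac34\big(p-2d\sqrt\eta\big)+C_0(2d\sqrt\eta)^{1/3}.
\]
Choose $\eta_0$ so that the right side is at most $1-p/2$ for all $\eta\le\eta_0$.

List the numbers $|Z_a|^{-2}$ as $h_1\ge\dots\ge h_N$, and set $h_{N+1}=0$. Let $h_n^+=|Z_a^+|^{-2}$ for the index $a$ that has rank $n$ before the step. If this index is not isolated, then $h_n\le M^2(h_{n+1}+1)$, and \eqref{eq:ui} gives $\EE\,h_n^+\le C_0h_n$. In all cases,
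\[
\EE\,h_n^+\le(1-p/2)\,h_n+C_0M^2(h_{n+1}+1).
\]
Define $H(w)=\sum_{n=1}^N\Lambda^nh_n$ with $\Lambda=4C_0M^2/p$. The weights increase while the $h_n$ decrease, so the rearrangement inequality gives $H(w^+)\le\sum_n\Lambda^nh_n^+$. Therefore $\EE\,H(w^+)\le(1-p/4)H(w)+C_\eta$, where $C_\eta$ does not depend on $w$. It follows that $\sup_t\EE_t[H]<\infty$. Taking $A=B=\emptyset$ shows that $H\ge|b|^{-2}$.
\end{proof}

From now on, fix $\eta\le\eta_0$ and a pair $i\ne j$. Constants may depend on $\eta$. We use the exterior product, for which $|y\wedge z|=|y||z|\sin\angle(y,z)$, and set
\[
\delta=|w_i-w_j|,\qquad\phi=\angle(w_i,w_j),\qquad\Omega=b\wedge w_i .
\]

\begin{lemma}\label{lem:omega}
We have $\lim_{\lambda\to0}\limsup_{t\to\infty}\PP_t(|\Omega|<\lambda)=0$.
\end{lemma}
\begin{proof}
Fix $\gamma>0$. By Lemma~\ref{lem:moments}, there is $R$ with $\PP(|w^t|>R)\le\gamma$ for all $t$. Let $K=\{|w|\le R,\ \cL\ge\eps_0\}$ and $U=\{|\Omega|>1\}$. The configuration $(z,\dots,z)$ is compatible with every state and has $\Omega=-(\sum_lv_l)\wedge z$. By Assumption~\ref{ass}, it lies in $U$ for a suitable $z$. Let $n,c$ be given by Theorem~\ref{thm:steer}, choose $J$ with $(1-c)^J\le\gamma$, and put $T=2Jn$.

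For $t\ge T$, divide $[t-T,t]$ into $2J$ blocks of $n$ steps. By Markov's inequality, the probability that more than $J$ blocks start with $|w|>R$ is at most $2\gamma$. Otherwise, on $\{t<\tau\}$, at least $J$ blocks start in $K$. The probability that there are $J$ such blocks and that the first $J$ all miss $U$ is at most $(1-c)^J\le\gamma$. By Lemma~\ref{lem:radial}, for a small $\kappa>0$, the probability that some step in $[t-T,t]$ has $|\Omega^+|<\kappa|\Omega|$ is at most $CT\kappa\le\gamma$. Hence $\PP_t(|\Omega|<\kappa^T)\le4\gamma$ for all $t\ge T$.
\end{proof}

Next we measure the effect of separating samples with the function
\[
V_\eps(\delta)=\delta^{-1}\min\big\{1,(\eps/\delta)^{1/5}\big\}.
\]
It is decreasing. The ratio $V_\eps(\lambda\delta)/V_\eps(\delta)$ is at most $\lambda^{-6/5}$ for $\lambda\le1$, and at most $\lambda^{-1}$ for $\lambda\ge1$.

\begin{lemma}[One-step repulsion]\label{lem:drift}
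There is a constant $C$, independent of $w$ and $\eps$, such that
\[
\EE\,V_\eps(\delta^+)\le V_\eps(\delta)-\frac{\phi}{12\pi}V_\eps(\delta)+\frac C{|b|}\min\Big\{1,\Big(\frac{\eps|w|}{|\Omega|}\Big)^{1/5}\Big\},
\]
where the minimum is read as $1$ if $\Omega=0$.
\end{lemma}
\begin{proof}
Let $D$ be the event that exactly one of $w_i,w_j$ is active. It has probability $\phi/\pi$, and it is invariant under $u\mapsto-u$ up to a null set. Outside $D$ we have $\delta^+=\delta$, so we may assume $\phi>0$. On $D$, the difference $w_i-w_j$ changes by $\pm s\,r_w(u)u$. Put $X=V_\eps(\delta^+)/V_\eps(\delta)$.

Let $\Pi$ be a plane through the origin containing $w_i$ and $w_j$, and let $\xi$ be the norm of the projection of $u$ onto $\Pi^\perp$. Then $\delta^+\ge\xi\delta$, and so $X\le\xi^{-6/5}$. The variable $\xi$ is independent of $D$ and satisfies $\PP(\xi\le y)=y^{d-2}$ on $[0,1]$. Since $d\ge5$,
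\begin{equation}\label{eq:xi}
\EE\,\xi^{-6/5}\le\tfrac53,\qquad\EE\,\xi^{-12/5}\le5 .
\end{equation}
Let $F=\{s|\ip bu|\ge26\delta\}$. On $D\cap F$, identity \eqref{eq:odd} shows that one of the two samples $(\pm u,s)$ moves a neuron by at least $13\delta$, and hence has $X\le1/12$. Averaging over the two signs and using Cauchy-Schwarz, we obtain
\begin{equation}\label{eq:X}
\EE[X\mid D]\le\tfrac56+\tfrac1{24}+\tfrac12\sqrt{5\,\PP(F^c\mid D)} .
\end{equation}

To estimate the last term, put $\omega^2=\EE[\ip bx^2\mid D]$. Let $\nu\in\Pi$ be a unit vector making the angle $\phi/2$ with both neurons. Polar coordinates in $\Pi$ show that $\EE[xx^\top\mid D]$ has the eigenvalue $1-\frac{\sin\phi}\phi\ge\frac{\phi^2}{12}$ along $\nu$, the eigenvalue $1+\frac{\sin\phi}\phi$ along $\Pi\cap\nu^\perp$, and the eigenvalue $1$ on $\Pi^\perp$. Hence $\omega\ge|b\wedge\nu|$ and $\omega\ge\phi|b|/\sqrt{12}$. It follows that
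\begin{equation}\label{eq:omega}
\phi|b|\le4\omega,\qquad|\Omega|\le|w_i|\big(|b\wedge\nu|+\tfrac12\phi|b|\big)\le3\omega|w| .
\end{equation}
By symmetry, $|\ip bx|$ has the same law given $D$ as given the convex cone $\{\ip{w_i}{x}>0>\ip{w_j}{x}\}$. Lemma~\ref{lem:cw} therefore gives $\PP(|\ip bx|\le\lambda\omega\mid D)\le C\lambda$. Now $s|\ip bu|=\eta|x||\ip bx|$, and $|x|$ is independent of $D$. So there is $M_1$, depending only on $\eta$ and $d$, such that $\omega\ge M_1\delta$ implies $\PP(F^c\mid D)\le1/720$. In that case \eqref{eq:X} gives $\EE[X\mid D]\le11/12$, and the lemma follows.

If instead $\omega<M_1\delta$, then \eqref{eq:xi} still gives $\EE[X\mid D]\le\frac53\le\frac{11}{12}+1$. By \eqref{eq:omega}, the extra term satisfies
\[
\frac\phi\pi V_\eps(\delta)\le\frac{4M_1}{\pi|b|}\min\big\{1,(\eps/\delta)^{1/5}\big\},\qquad\text{where}\quad\delta\ge\frac{|\Omega|}{3M_1|w|}.
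\]
This proves the lemma in the remaining case.
\end{proof}

We now complete the proof of the theorem. Apply Lemma~\ref{lem:drift} at $w^t$, multiply by $1\{t<\tau\}$, take expectations, and sum over $t$. The terms $\EE_t[V_\eps]$ are finite by \eqref{eq:xi}, and they telescope because $1\{t+1<\tau\}\le1\{t<\tau\}$. Cauchy-Schwarz gives
\[
\overline\EE\big[\phi V_\eps(\delta)\big]\le C\Big(\sup_t\EE_t\big[|b|^{-2}\big]\Big)^{1/2}\Big(\limsup_{t\to\infty}\EE_t\big[\min\{1,(\eps|w|/|\Omega|)^{2/5}\}\big]\Big)^{1/2}.
\]
The first factor is finite by Lemma~\ref{lem:b}. The second tends to zero with $\eps$, by Lemmas~\ref{lem:omega} and~\ref{lem:moments}. Therefore
\begin{equation}\label{eq:flux}
\lim_{\eps\to0}\overline\EE\Big[\frac\phi\delta\,1\{\delta\le\eps\}\Big]=0 .
\end{equation}

It remains to remove the weight $\phi/\delta$. Fix $R\ge1$ so large that $\cL\ge\eps_0$ on $\{|w|\ge R\}$, and let constants depend on $R$. Suppose $|w|\le R$ and $|\Omega|\ge1/R$. Then $|w_i|\ge c$, and some unit vector $u_0\perp w_i$ has $\ip b{u_0}\ge R^{-2}$. By \eqref{eq:odd}, $|r_w|\ge R^{-2}/2$ at one of the points $\pm u_0$.

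Write $e=(w_i-w_j)/\delta$. Since $r_w$ is $C$-Lipschitz, near that point there is a set of directions $u$, of measure at least $c$, on which
\[
|r_w(u)|\ge c,\qquad\ip{w_i}{u}\ge c,\qquad|u\wedge e|\ge c .
\]
For small $\delta$, both neurons are active on these directions, so $w_i^+-w_j^+=\delta e$. If also $s\in[s_0,2s_0]$ for a large constant $s_0$, then $|w_i^+\wedge e|\ge R$ and $|w^+|\le C$. Thus, with probability at least $c$,
\[
\cL(w^+)\ge\eps_0,\qquad\delta^+=\delta,\qquad\phi^+\ge\frac{|w_i^+\wedge w_j^+|}{|w_i^+||w_j^+|}\ge c\,\delta .
\]
For all small $\eps$, we conclude that
\[
\PP_t\big(\delta\le\eps,\ |w|\le R,\ |\Omega|\ge1/R\big)\le C\,\EE_{t+1}\Big[\frac\phi\delta1\{\delta\le\eps\}\Big].
\]
By \eqref{eq:flux}, this yields $\lim_{\eps\to0}\overline\PP(\delta\le\eps)\le\overline\PP(|w|>R)+\overline\PP(|\Omega|<1/R)$. The right side tends to zero as $R\to\infty$, by Lemmas~\ref{lem:moments} and~\ref{lem:omega}. A union bound over the pairs $i\ne j$ finishes the proof.

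\subsection{Proof of Theorem~\ref{thm:main}}
For $R,\eps>0$, consider the compact set
\[
K=\Big\{w:\ |w|\le R,\ \cL(w)\ge\eps_0,\ \min_{i\ne j}|w_i-w_j|\ge\eps\Big\}.
\]
Every configuration is compatible with every point of $K$. Theorem~\ref{thm:steer} with $U=\{\cL<\eps_0\}$ therefore gives $c\,\PP_t(K)\le\PP(t<\tau\le t+n)$. Summing over $t$ yields $\sum_t\PP_t(K)\le n/c$, and so $\overline\PP(K)=0$. Consequently
\[
\PP(\tau=\infty)=\overline\EE[1]\le\overline\PP(|w|>R)+\overline\PP\Big(\min_{i\ne j}|w_i-w_j|<\eps\Big).
\]
Let $\eps\to0$ and $R\to\infty$. Theorem~\ref{thm:nocollapse} and Lemma~\ref{lem:moments} show that $\tau<\infty$ almost surely, from every nondegenerate starting point. Each $w^t$ is almost surely nondegenerate, so the Markov property gives a visit to $U$ at or after every time $t$. Theorem~\ref{thm:capture} completes the proof.

\subsection{Proof of Lemma~\ref{lem:growth}}
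Let $\nu_i=w_i^\circ/|w_i^\circ|$ and $w_i'=|w_i|\nu_i$. Lemma~\ref{lem:angle} gives $|w-w'|\le C\cL(w)^{1/3}$. Since $\sqrt\cL$ is Lipschitz, also $\sqrt{\cL(w')}\le C\cL(w)^{1/3}$. The map $\lambda\mapsto\sum_i\lambda_i\sigma(\ip{\nu_i}{\cdot})$ is linear on $\R^m$ and has $f_\star$ in its range. So $f_\star$ has a preimage $\bar\lambda$ within distance $C\sqrt{\cL(w')}$ of $(|w_i|)_i$. For $w$ near $w^\circ$, the entries of $\bar\lambda$ are positive, and hence $(\bar\lambda_i\nu_i)_i\in S$. This proves the cubic bound.

For the quadratic bound, put $h=w-w^\circ$ and $p_h(x)=\sum_i1\{\ip{w_i^\circ}{x}>0\}\ip{h_i}{x}$. Let $D_i$ be the event that exactly one of $w_i,w_i^\circ$ is active. Then $|r_w-p_h|\le\sum_i|h_i||x|1_{D_i}$ and $\PP(D_i)\le C|h|$, so $\EE(r_w-p_h)^2\le C|h|^3$. The hyperplanes $(w_i^\circ)^\perp$ are distinct, and the gradient of $p_h$ jumps by $h_i$ across the $i$-th one. The linear map $h\mapsto p_h$ is thus injective, which gives $\EE\,p_h^2\ge c|h|^2$. The claim follows.

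\subsection{Proof of Corollary~\ref{cor:rates}}
Let $w^\circ\in S$ have no zero neuron, and let $\rho$ be small. For $w\in B_\rho(w^\circ)$, any nearest point $\bar w\in S$ lies in $B_{2\rho}(w^\circ)$. By Theorem~\ref{thm:aim}, the estimate \eqref{eq:onestep} holds for this $\bar w$. Start SGD in the ball, let $T$ be the exit time, and put $U_t=\EE[\dist^2(w^t,S)1\{t<T\}]$. Then
\begin{equation}\label{eq:U}
U_{t+1}\le U_t-\eta\,\EE\big[\cL(w^t)1\{t<T\}\big],\qquad\text{and so}\qquad\EE\sum_{t\le l<T}\cL(w^l)\le\frac{U_t}\eta .
\end{equation}
Cubic growth and Jensen's inequality give $U_{t+1}\le U_t-c\eta U_t^{3/2}$, whence $U_t=O(t^{-2})$. Markov's inequality and the Borel-Cantelli lemma along $t=2^n$ now yield $\sum_{l\ge t}\cL(w^l)=O(t^{-2}\log^2t)$ almost surely on $\{T=\infty\}$. Countably many such balls cover the minimizers without zero neurons. Applying the conclusion to each ball and each starting time proves the second part.

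For the first part, let $w^\circ\in S$. The gradient of $f_\star$ has a jump of size $|v_j|$ across each of the $k$ distinct hyperplanes $v_j^\perp$. Since $m=k$, we must have $w_j^\circ=\pm v_j$ after a permutation. Thus $S$ is finite, and quadratic growth holds at each of its points. Now \eqref{eq:U} gives $U_t\le(1-c\eta)^tU_0$, and the Borel-Cantelli lemma gives $\cL(w^t)=O(e^{-c\eta t/2})$. Finally, $b(w^\circ)=0$ by \eqref{eq:odd}, so the vectors $v_j$ that carry a minus sign sum to zero. For a linearly independent teacher there are none.

\section{Auxiliary results on moments and small values}\label{sec:aux}
\begin{lemma}[Moment bounds]\label{lem:moments}
For every $w$, we have
\[
|w|\le2\sqrt{\cL(w)}+\sqrt{2\,\EE f_\star^2}\qquad\text{and}\qquad\EE|g(w,x)|^2\le2m(d+2)\,\cL(w).
\]
If $\eta\le1/(m(d+2))$, then $\sup_t\EE|w^t|^2\le\max\{|w^0|^2,\,2\,\EE f_\star^2\}$.
\end{lemma}
\begin{proof}
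The summands of $f_w$ are nonnegative, so $\EE f_w^2\ge|w|^2/2$. The first bound follows from the triangle inequality. For the second, use $|g|^2\le m|x|^4r_w(u)^2$ and $\EE|x|^4=(d+2)\EE|x|^2$. Finally, $\ip{g(w,x)}{w}=r_w(x)f_w(x)$, and therefore
\[
\EE|w^+|^2\le|w|^2+\eta\,\EE\big[r_w^2-2r_wf_w\big]=|w|^2+\eta\,\EE\big[f_\star^2-f_w^2\big]\le(1-\tfrac\eta2)|w|^2+\eta\,\EE f_\star^2 .
\]
Induction on $t$ gives the last claim.
\end{proof}

\begin{lemma}[Radial anti-concentration]\label{lem:radial}
Let $Z$ be any of the quantities $w_i$, $w_i-w_j$, $b$, or $b\wedge w_i$. From any state, $\PP(|Z^+|<\kappa|Z|)\le C\kappa$ for all $\kappa\in(0,\frac12]$. In particular, SGD preserves nondegeneracy almost surely.
\end{lemma}
\begin{proof}
Given $u$, we have $Z^+=Z+sZ'$, where $Z'$ does not depend on $s$. For $b\wedge w_i$, this uses $u\wedge u=0$. The event is empty if $Z=0$. Otherwise it implies $\big|1+s\ip Z{Z'}/|Z|^2\big|<\kappa$, which confines $\log s$ to an interval of length at most $3\kappa$. The density of $\log s$ is bounded by a constant depending only on $d$.
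\end{proof}

The last lemma is the degree one case of the Carbery-Wright inequality.

\begin{lemma}[{\cite[Theorem 8]{cw}}]\label{lem:cw}
There is an absolute constant $C$ such that for every random vector $x$ with a log-concave density, every $b\ne0$, and every $\lambda>0$,
\[
\PP\Big(|\ip bx|\le\lambda\big(\EE\ip bx^2\big)^{1/2}\Big)\le C\lambda .
\]
\end{lemma}

\section{Two bad examples}\label{sec:bad}
\begin{lemma}
Theorem~\ref{thm:main} becomes false if the teacher is allowed to span a line, or if initial neurons are allowed to coincide.
\end{lemma}
\begin{proof}
For the first claim, fix a unit vector $e$, and take the teacher $(3e,-e)$ and the student $w^0=(e,2e)$. Then $\sum_jv_j\ne0$ and $w^0$ is nondegenerate. The residual is $-\sigma(-\ip ex)$, which vanishes whenever a student neuron is active. SGD never moves, although $\cL(w^0)=1/4$.

For the second claim, take a linearly independent teacher with $m=k\ge2$, and let $w_1^0=w_2^0$. These two neurons are equal at all times. Every point of $S$ is a permutation of the teacher and so has distinct neurons. The iterates therefore stay at a positive distance from $S$.
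\end{proof}

\end{document}
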